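# A Three-Region Obstruction to Exact Recovery by Non-convex Non-separable Total Variation Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Convex Non-Convex (CNC) model of Lanza, Morigi, Selesnick and Sgallari subtracts from a convex regularizer its generalized Moreau envelope, which depends on a parameter matrix $B$. We ask whether some $B$ makes the total variation (TV) version of this model recover piecewise constant images exactly, as the separable minimax-concave model does at low noise and high contrast. The answer is negative, for anisotropic and isotropic TV and for every injective observation matrix. We exhibit a partition into three regions such that, for every $B$, one ordering of the gray levels is recovered with probability at most $1/2$ at every noise level and contrast. For three mutually adjacent regions, under a mild condition on the stencils, we determine exactly when a suitable $B$ exists. For anisotropic TV, the discrete gradient is then a suitable choice, and the five-point Laplacian is, up to scale, the only finitely supported dc-notch filter that recovers all two-level images on arbitrarily large grids. Finally, in strongly convex anisotropic denoising of random mosaics at high contrast, every $B$ that annihilates only constants creates false edges in a fixed fraction of the tiles, with overwhelming probability.

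## 1 Introduction

Piecewise constant images $\bar x\in\mathbb R^n$ are commonly estimated from data $b=A\bar x+\varepsilon$ by least squares with a sparsity-promoting regularizer. In the CNC non-separable (CNC-NS) model of [10], one starts from a convex regularizer $\mathcal R$ and minimizes

$$\mathcal J_B(x)=\tfrac12\|Ax-b\|_2^2+\lambda\big(\mathcal R(x)-S_B(x)\big),\qquad S_B(x)=\min_{v\in\mathbb R^n}\Big\{\mathcal R(v)+\tfrac12\|B(x-v)\|_2^2\Big\}.\tag{1}$$

The function $\tfrac12\|Bx\|_2^2-S_B(x)$ is a supremum of affine functions. Hence $\mathcal J_B$ has a unique minimizer $x^*$, and is strongly convex, when

$$A^{\mathsf T}A-\lambda B^{\mathsf T}B\succ0.\tag{2}$$

In [10] this regularizer is presented as a more effective promoter of sparsity than the $\ell_1$ norm and the separable non-convex penalties. The experiments there favor a dc-notch filter for $B^{\mathsf T}B$ over a multiple of $A^{\mathsf T}A$, and better choices of $B$ are left to future work.

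This raises a natural question: *does some matrix $B$ make the TV version of (1) recover all piecewise constant images exactly, once the contrast is high and the noise is low?* By exact recovery we mean that the solution is the least-squares fit on the true regions, with the true signs of the jumps. The separable minimax-concave model has this property.

Throughout, $A$ has full column rank, $\varepsilon\sim N(0,\sigma^2I)$, and $B$ does not depend on the data. Partitions satisfy the regularity condition of Definition 1, which for anisotropic TV only says that the regions are connected. The results are as follows.

- **No matrix suffices.** Three mutually adjacent regions determine a circulation. Unless the regions can carry it with strict slack, no $B$ recovers all orderings of the gray levels, even if $B$ is designed for that partition. For partitions with exactly three regions, this is the only obstruction (Theorem 1). It occurs for both forms of TV (Example 1). For anisotropic TV, a one-pixel bump on the shortest interface triggers it (Corollary 1).
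- **The gradient is a distinguished choice.** For anisotropic TV, a multiple of the gradient $L$ handles every three-region partition that any matrix can handle. It also recovers all two-level images. No other finitely supported dc-notch filter does the latter on arbitrarily large grids (Theorem 2).
- **The failure is extensive.** Consider anisotropic denoising under (2), with $B$ annihilating only constants. For a mosaic of $K$ suitable tiles with randomly ordered gray levels, false edges appear in a fixed fraction of the tiles, with probability $1-O(e^{-\delta K})$ in the high-contrast limit (Theorem 3).

These statements concern the sparsity pattern of the solution. They do not conflict with the signal-to-noise gains reported in [10].

Section 2 reviews related models, and Section 3 reduces exact recovery to a certificate condition. Section 4 derives the obstruction, Section 5 treats the choice of $B$, and Section 6 counts false edges. Section 7 concludes.

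## 2 Related Models

Images are defined on a $d\times d$ grid, and

$$\mathcal R(x)=\sum_i\|L_ix\|_2 .$$

For *anisotropic* TV, $i$ ranges over the pairs of horizontally or vertically adjacent pixels, and $L_ix$ is their difference. For *isotropic* TV, $i$ ranges over the pixels, and $L_ix\in\mathbb R^2$ is the forward-difference gradient; differences leaving the grid are zero. The *stencil* of $i$ is the set of pixels involved in $L_i$. The matrix $L$ stacks the $L_i$, so $L^{\mathsf T}L$ is the five-point Laplacian and $\|L\|_2^2\le8$.

The separable CNC model [11], with the minimax-concave penalty [19], minimizes

$$\tfrac12\|Ax-b\|_2^2+\lambda\sum_i\phi(\|L_ix\|_2),\qquad \phi(t)=\begin{cases}t-at^2/2,&t\le1/a,\\ 1/(2a),&t\ge1/a.\end{cases}\tag{3}$$

Model (1) extends constructions of Selesnick [14, 15]. The LiGME model of Abe, Yamagishi and Yamada [1] allows the envelope to be taken after applying $L$, and so contains (3). Our obstruction concerns the envelope in (1), which is taken in the image domain.

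For one-dimensional signals, the design of the parameter matrix is studied in [16]. Change-point recovery by separable CNC models is proved in [12].

For convex regularizers, recovery of the sparsity pattern is governed by a certificate due to Fuchs [6], developed in general by Vaiter, Peyré and Fadili [18]. Definition 2 below is their condition with $B^{\mathsf T}B$ in place of $A^{\mathsf T}A$. For convex TV, see also [3, 4]. The splitting of regions under graph TV is studied in [9], and related geometric conditions appear in [2, 7].

Those certificate conditions refer to a given operator or inner product. Here $B$ is free, and the difficulty is to rule out all matrices at once. The argument uses Condorcet's cyclic orderings and the splitting of pairwise comparisons into a gradient and a circulation, as in [8]. We know of no earlier impossibility result for (1).

## 3 Construction of the certificate

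Write $W=B^{\mathsf T}B$ and $C=\partial\mathcal R(0)$. The set $C$ is compact. Since $\mathcal R$ is a seminorm,

$$\partial\mathcal R(x)=\{p\in C:\langle p,x\rangle=\mathcal R(x)\}.$$

The following lemma is essentially [10, Lemma 3]. We include the proof because we impose no condition on $\operatorname{null}B$.

**Lemma 1.** *For every $B$ and $x$ there is $w$ with $Ww\in\partial\mathcal R(x-w)$. The function $S_B$ is differentiable, and $\nabla S_B(x)=Ww$ for every such $w$.*

*Proof.* The function $w\mapsto\mathcal R(x-w)+\frac12w^{\mathsf T}Ww$ is invariant along $\operatorname{null}L\cap\operatorname{null}B$ and coercive on the orthogonal complement. So it has minimizers, and the stated inclusion characterizes them. Taking $v=x-w$ in (1) gives

$$S_B(x+h)\le S_B(x)+\langle Ww,h\rangle+\tfrac12h^{\mathsf T}Wh .$$

Since $S_B$ is convex, $Ww$ is its only subgradient at $x$. ∎

Consequently, every local minimizer $x$ of $\mathcal J_B$ satisfies, for some $w$,

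$$\lambda^{-1}A^{\mathsf T}(b-Ax)+Ww\in\partial\mathcal R(x),\qquad Ww\in\partial\mathcal R(x-w).\tag{4}$$

Under (2), these conditions characterize $x^*$.

**Definition 1.** Consider a partition of the grid into regions. Let $V$ be the space of images that are constant on each region, and let $\Lambda$ be the set of indices whose stencil lies within one region. The partition is *regular* if no stencil meets three regions and

$$V=\{x:L_ix=0\text{ for all }i\in\Lambda\}.$$

Fix a regular partition. Two regions are *adjacent* if some stencil meets both. Orient each adjacent pair as an *interface* $e=(P,Q)$. Summing over the stencils that meet both $P$ and $Q$, define

$$\ell_e=\sum_i\|L_i\mathbf 1_P\|_2,\qquad n_e=\sum_i\frac{L_i^{\mathsf T}L_i\mathbf 1_P}{\|L_i\mathbf 1_P\|_2},\qquad Ny=\sum_ey_en_e .$$

Thus $\ell_e$ is the length of the interface. For $x\in V$ put $[x]_e=x_P-x_Q$. On these stencils $L_ix=[x]_eL_i\mathbf 1_P$, so

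$$\langle n_e,x\rangle=\ell_e[x]_e\qquad(x\in V).\tag{5}$$

If $x\in V$ and all its jumps $[x]_e$ are nonzero, we call $s=(\operatorname{sign}[x]_e)_e$ the *pattern* of $x$. In that case

$$\partial\mathcal R(x)=F_s:=Ns+Z,\qquad Z:=\Big\{\sum_{i\in\Lambda}L_i^{\mathsf T}z_i:\ \|z_i\|_2\le1\Big\}.$$

The convex set $Z$ is symmetric and spans $V^\perp$, so $0$ lies in its relative interior $\operatorname{ri}Z$. Its support function is $\mathcal R_\Lambda(u)=\sum_{i\in\Lambda}\|L_iu\|_2$. By [13, Theorem 13.1], a vector $p\in V^\perp$ satisfies

$$p\in\operatorname{ri}Z\iff|\langle p,u\rangle|<\mathcal R_\Lambda(u)\ \text{ for all }u\notin V.\tag{6}$$

Let $\bar x\in V$ have pattern $s$. The *oracle estimate* $\hat x$ minimizes $\|Ax-b\|_2$ over $V$. Its residual is

$$r=A^{\mathsf T}(b-A\hat x)=A^{\mathsf T}(I-P_{AV})\varepsilon ,$$

where $P_{AV}$ is the orthogonal projection onto $AV$. Since $A$ is injective, $r$ is a centered nondegenerate Gaussian vector in $V^\perp$. A model *recovers $\bar x$ exactly* if $\hat x$ has pattern $s$ and minimizes the objective.

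We first record the standard oracle argument for the separable model; compare [5, 12, 19].

**Proposition 1.** *Let $A^{\mathsf T}A-\lambda aL^{\mathsf T}L\succ0$, and fix a regular partition. There is $\varepsilon_0>0$ such that, whenever $\|\varepsilon\|_2\le\varepsilon_0$, model (3) exactly recovers every $\bar x\in V$ whose jumps all have modulus at least $2/a$.*

*Proof.* The function $y\mapsto\|y\|_2-\phi(\|y\|_2)$ is convex with $a$-Lipschitz gradient, so (3) is strongly convex. For small $\varepsilon$, the jumps of $\hat x$ have the correct signs and modulus greater than $1/a$. The interface terms of (3) are then locally constant, and optimality of $\hat x$ reduces to $r\in\lambda Z$. This holds for small $\varepsilon$. ∎

**Definition 2.** The matrix $B$ *resolves* the pattern $s$ if $Ww\in Ns+\operatorname{ri}Z$ for some $w\in V$.

This property does not involve $A$ or $\lambda$, and it is unaffected by rescaling $B$. In particular, any $B$ can be rescaled to satisfy (2).

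**Proposition 2.** *Let $\bar x$ have pattern $s$ on a regular partition.*

*(i) Suppose that $B$ resolves $s$ and (2) holds. There are $\Delta_0,\varepsilon_0>0$, independent of the gray levels, such that (1) recovers $\bar x$ exactly whenever $\min_e|[\bar x]_e|\ge\Delta_0$ and $\|\varepsilon\|_2\le\varepsilon_0$.*

*(ii) Suppose that $B$ does not resolve $s$. For all $\lambda,\sigma>0$, the probability of exact recovery is at most $1/2$. Condition (2) is not needed.*

*(iii) Suppose that $B$ does not resolve $s$, that (2) holds, and that $\operatorname{null}B$ contains only constant images. Let $x_t^*$ be the solution for the data $b=tA\bar x+\varepsilon$. Then, for all $\sigma>0$,*

$$\limsup_{t\to\infty}\ \Pr(x_t^*\in V)\le1/2 .$$

Part (iii) says that the failure consists of false edges, and is not merely a bias in the gray levels.

*Proof.* (i) Take $w$ from Definition 2. For large jumps and small noise, both $\hat x$ and $\hat x-w$ have pattern $s$, and $r/\lambda+Ww\in F_s$. Thus $(\hat x,w)$ satisfies (4).

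(ii) Consider the conditions

$$Ww\in F_s,\qquad\langle p-Ww,w\rangle\ge0\quad\text{for all }p\in F_s.\tag{7}$$

Two solutions satisfy $(w-w')^{\mathsf T}W(w-w')\le0$. Hence all solutions give the same deterministic vector $q=Ww$.

If $q\in\operatorname{ri}F_s$, then (7) forces $w\perp V^\perp$, and $B$ resolves $s$. So $q$ is a relative boundary point of $F_s$. There is therefore a nonzero $u\in V^\perp$ with $\langle p-q,u\rangle\le0$ for all $p\in F_s$. It follows that

$$\Pr(q+r/\lambda\in F_s)\le\Pr(\langle r,u\rangle\le0)=1/2.\tag{8}$$

It remains to show that exact recovery implies that (7) is solvable and that the event in (8) occurs. Suppose that $\hat x$ has pattern $s$ and satisfies (4). Since $r\perp\hat x$, the first inclusion gives $\langle Ww,\hat x\rangle=\mathcal R(\hat x)$. The second gives $Ww\in C$. Hence $Ww\in\partial\mathcal R(\hat x)=F_s$. Monotonicity of $\partial\mathcal R$ at the points $\hat x$ and $\hat x-w$ gives the inequality in (7). The first inclusion in (4) now reads $q+r/\lambda\in F_s$.

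(iii) Fix $\varepsilon$, and choose $w_t\perp\operatorname{null}B$ in (4). Since $Ww_t\in C$, the vectors $w_t$ are bounded. By (4) and the injectivity of $A$, so are the vectors $x_t^*-t\bar x$. The residual $r$ and the vector $\hat x_t-t\bar x$ do not depend on $t$.

Suppose that $x^*_t\in V$ along a sequence $t\to\infty$. Pass to a subsequence with $w_t\to w$ and $\hat x_t-x_t^*\to y\in V$. Eventually $x_t^*$ has pattern $s$, so monotonicity gives $\langle p-Ww_t,w_t\rangle\ge0$ for $p\in F_s$. Also

$$Ww_t\in\partial\mathcal R\big((x_t^*-w_t)/t\big),\qquad (x_t^*-w_t)/t\to\bar x,$$

so $Ww\in F_s$. Thus $w$ solves (7), and the limit of (4) is

$$q+(r+A^{\mathsf T}Ay)/\lambda\in F_s .$$

Since $q\in F_s$ and $r\in V^\perp$, we obtain $A^{\mathsf T}Ay\in V^\perp$, and hence $y=0$. The event in (8) therefore occurs. The reverse Fatou lemma completes the proof. ∎

## 4 Recovery Conditions

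Definition 2 is linear in $w$, so certificates can be averaged.

**Lemma 2.** *Let $y$ be a convex combination of patterns resolved by the same matrix $B$. If $Ny\in V^\perp$, then $Ny\in\operatorname{ri}Z$.*

*Proof.* The same combination of the certificates gives $w\in V$ with

$$Ww\in Ny+\operatorname{ri}Z\subset V^\perp .$$

Then $w^{\mathsf T}Ww=0$, so $Ww=0$. Hence $-Ny\in\operatorname{ri}Z$, and $Z$ is symmetric. ∎

Let $P_1,P_2,P_3$ be mutually adjacent regions. Number their interfaces $k=(P_k,P_{k+1})$, with indices modulo 3. Define

$$f=\Big(\frac1{\ell_1}+\frac1{\ell_2}+\frac1{\ell_3}\Big)^{-1},\qquad c_k=\frac f{\ell_k},$$

and put $c_e=0$ on all other interfaces. Then $c_1+c_2+c_3=1$, and (5) gives $Nc\in V^\perp$. The vector $c$ describes a flux $f$ circulating through the three regions, spread uniformly over each interface.

**Theorem 1.** *Consider either form of TV and a regular partition containing three mutually adjacent regions.*

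*(i) If $Nc\notin\operatorname{ri}Z$, there are six patterns that no matrix $B$ resolves simultaneously. If the partition has only these three regions, the three cyclic orderings of the gray levels suffice.*

*(ii) If the partition has only these three regions and $Nc\in\operatorname{ri}Z$, some matrix $B$ resolves all its patterns. For anisotropic TV, every nonzero multiple of $L$ does so.*

*Proof.* (i) Write $x_k$ for the gray level of $P_k$. The cyclic orderings

$$x_2>x_3>x_1,\qquad x_3>x_1>x_2,\qquad x_1>x_2>x_3$$

give, on the three interfaces, the signs

$$s^1=(-1,1,1),\qquad s^2=(1,-1,1),\qquad s^3=(1,1,-1).$$

The weights $\theta_k=(1-c_k)/2$ are positive and sum to one, and

$$\sum_k\theta_ks^k=(1-2\theta_1,\ 1-2\theta_2,\ 1-2\theta_3)=(c_1,c_2,c_3).$$

If there are no other regions, Lemma 2 applies directly.

Otherwise, take $x_1,x_2,x_3$ in $(-1,1)$ and give the other regions distinct values greater than $1$. For each $k$, form a second image by negating those other values. This keeps $s^k$ and reverses the sign on every other interface. With weights $\theta_k/2$, the six patterns average to $c$, and Lemma 2 applies again.

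(ii) The six patterns are $\pm s^k$, so it suffices to resolve $s=s^k$. The entries of $s-c$ sum to zero. Hence there is $w\in V$ with $[w]=s-c$.

Set $W=\sum_i\omega_iL_i^{\mathsf T}L_i$, where $\omega_i=1$ for $i\in\Lambda$ and $\omega_i=1/\|L_i\mathbf 1_P\|_2$ on an interface $(P,Q)$. Then

$$Ww=N[w]=Ns-Nc\in Ns+\operatorname{ri}Z .$$

For anisotropic TV all $\omega_i$ equal one, so $W=L^{\mathsf T}L$. ∎

For anisotropic TV the criterion can be checked by counting pixel pairs. For $U\subset P_k$, let $\ell_j(U)$ be the number of pairs on interface $j$ with a pixel in $U$. Let $\operatorname{cut}(U)$ be the number of pairs joining $U$ to $P_k\setminus U$.

**Corollary 1.** *For anisotropic TV, $Nc\in\operatorname{ri}Z$ if and only if*

$$f\,\left|\frac{\ell_k(U)}{\ell_k}-\frac{\ell_{k-1}(U)}{\ell_{k-1}}\right|<\operatorname{cut}(U)\tag{9}$$

*for each $k$ and each nonempty proper subset $U\subset P_k$. In particular, the condition fails if some pixel has three neighbors across a shortest of the three interfaces and its fourth neighbor in its own region.*

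*Proof.* Inequality (9) is (6) with $p=Nc$ and $u=\mathbf 1_U$.

Conversely, $Nc$ is supported on the three regions and sums to zero on each. On each region, both $\langle Nc,u\rangle$ and $\mathcal R_\Lambda(u)$ are therefore the integrals of their values on the indicators of the level sets of $u$. Integrating (9) gives (6).

Finally, a shortest interface has $c_k\ge1/3$. For the stated pixel, the left side of (9) is $3c_k\ge1$ and the right side is $1$. ∎

**Example 1.** On the $80\times80$ grid, write pixels as $(j,k)$, with stencil neighbors $(j+1,k)$ to the right and $(j,k+1)$ below. Define

$$T=\big(\{60,61\}\times\{36,\dots,40\}\big)\cup\{(59,40)\},$$

$$P_1=\{j>40,\ k\le40\}\setminus T,\qquad P_2=\{j>40,\ k>40\}\cup T,\qquad P_3=\{j\le40\}.$$

This is a T-junction with one small protrusion.

The partition is regular for both forms of TV. No stencil meets three regions. In each region, the pixels whose isotropic stencil stays in the region form a connected set. Every other pixel of the region lies immediately to the right of, or below, one of them. The extra pixel $(59,40)$ is included in $T$ to ensure this.

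We have $\ell_2=\ell_3=40$. Moreover $\ell_1=50$ for anisotropic TV, and $\ell_1\le50$ for isotropic TV. Thus $c_1\ge2/7$. Take

$$U=\{60,61\}\times\{36,\dots,39\}.$$

Only interface 1 touches $U$, and counting stencils gives:

| | $\lvert\langle n_1,\mathbf 1_U\rangle\rvert$ | $\mathcal R_\Lambda(\mathbf 1_U)$ |
|---|---|---|
| anisotropic | $10$ | $2$ |
| isotropic | $9+1/\sqrt2$ | $1$ |

In the isotropic row, the term $1/\sqrt2$ comes from the stencil at $(59,39)$, and the only contribution to $\mathcal R_\Lambda$ comes from $(60,39)$. In both rows $|\langle Nc,\mathbf 1_U\rangle|>\mathcal R_\Lambda(\mathbf 1_U)$, so $Nc\notin\operatorname{ri}Z$.

Combining the example with Theorem 1 and Propositions 1 and 2 answers the question of the introduction.

**Corollary 2.** *Take the partition of Example 1, either form of TV, and any injective $A$. For every $B$, one of the three cyclic orderings has the following property: every image with that ordering is recovered exactly by (1) with probability at most $1/2$, for all $\lambda,\sigma>0$.*

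*In contrast, the separable model (3), with $A^{\mathsf T}A-\lambda aL^{\mathsf T}L\succ0$, exactly recovers all images on this partition with jumps of modulus at least $2/a$, with probability tending to one as $\sigma\to0$.*

The matrix $B$ may depend on $A$ and on the partition, but it matters that one matrix serves all orderings. A single known image $\bar x$ is always resolved by some matrix: take $w=\bar x$ and use the weights $\omega_i=1/\|L_i\bar x\|_2$ on the interfaces.

## 5 Setting the parameter matrix B

In this section TV is anisotropic. A multiple of the identity already fails on two-level images. Indeed, let a set $E$ and its complement be connected, with interface length $\ell$. If $W$ is a multiple of $I$, a certificate for $\mathbf 1_E$ is constant on $E$, with value $\ell/|E|$. A pixel of $E$ with three neighbors outside $E$ and one inside then requires $|3-\ell/|E||<1$. This is false when $\ell\le2|E|$.

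We therefore turn to dc-notch filters. Let $g_0$ be the five-point kernel, equal to $4$ at the origin and to $-1$ at its four neighbors.

**Theorem 2.** *(i) Every nonzero multiple of $L$ resolves the pattern of every image with two gray levels. It also resolves every pattern on a regular partition whose adjacency graph is a tree.*

*(ii) Let $\rho\ge1$, and let $g:\mathbb Z^2\to\mathbb R$ be even, with zero sum and support in $[-\rho,\rho]^2$. Suppose that, for arbitrarily large $d$, there is a matrix $B$ on the $d\times d$ grid such that:*

- *$W\mathbf 1=0$;*
- *$W_{pq}=g(p-q)$ whenever the pixel $p$ is farther than $\rho$ from the border;*
- *$B$ resolves the patterns of all regular partitions with two regions.*

*Then $g$ is a positive multiple of $g_0$.*

*Proof.* (i) In both cases there is $w\in V$ with $[w]=s$. For a two-level image, divide the image by the gap between its levels. On a tree, integrate $s$ from a root. Then $L^{\mathsf T}Lw=Ns$, and $0\in\operatorname{ri}Z$.

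(ii) Call a *cell* a horizontal segment of pixels carrying two vertical teeth of width one. The teeth are on the same side of the segment and farther than $\rho$ from both its ends.

Let $k=(k_1,k_2)\in[-\rho,\rho]^2$ with $k_1\ne0$. Choose the teeth so that the pixels $p,p'$ just beyond their tips satisfy $p-p'=k$. Adding neither, one, or both of these pixels gives four cells $Y,Y_p,Y_{p'},Y_{pp'}$. For $k_1=0$ and $k\neq0$, use rotated cells.

Fix an integer $M$. Form a horizontal arm containing, for every $k$ with $k_1\neq0$, a run of $M$ consecutive copies of each of the four cells. Form a vertical arm in the same way from the rotated cells. Extend both ends of each arm by plain segments longer than $2\rho$. Join the arms into an L-shaped set $E$ with the teeth pointing outward, and place $E$ far from the border of a sufficiently large grid. Both $E$ and its complement are connected.

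For the image $\mathbf 1_E$ we have $Ns=L^{\mathsf T}L\mathbf 1_E$. Since $W\mathbf 1=0$, the hypothesis provides a scalar $\alpha_M$ with

$$(\alpha_MW-L^{\mathsf T}L)\mathbf 1_E\in Z.\tag{10}$$

Put $\psi=\alpha_Mg-g_0$. For a cell $Y$, let $\bar Y$ be its union with the whole line containing its base, and define

$$e(Y)=\sum_{p\in Y}\sum_{q\in\bar Y}\psi(p-q).$$

Test (10) against the indicator of a run of $M$ copies of $Y$. This run is joined to the rest of $E$ by two pixel pairs, so $M|e(Y)|\le2$. On the other hand,

$$e(Y_{pp'})-e(Y_p)-e(Y_{p'})+e(Y)=2\psi(k).$$

Hence $|\alpha_Mg(k)-g_0(k)|\le4/M$ for every $k\ne0$.

Taking $k=(1,0)$ shows that $\alpha_M$ has a nonzero limit $\alpha$ as $M\to\infty$. Thus $\alpha g=g_0$ away from the origin. The zero sums give equality at the origin too, and $W\succcurlyeq0$ gives $\alpha>0$. ∎

For denoising, the choice $B=\sqrt{\gamma/(8\lambda)}\,L$ with $0<\gamma<1$ satisfies (2). It gives $\lambda W=\gamma(I-H)$, where $H=I-L^{\mathsf T}L/8$ is the low-pass filter with weight $1/2$ at the center and $1/8$ at each neighbor. It thus belongs to the dc-notch family of [10]. The triangle filter used in the experiments there has nonzero diagonal weights, so by Theorem 2 it fails on some two-level images on large grids.

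## 6 The number of false edges

We now show that the failure is neither confined to one place nor to a rare ordering. Let $A=I$, and let TV be anisotropic.

Magnify Example 1 by an integer factor $\mu$, obtaining a tile with $D=(80\mu)^2$ pixels. Fill a square grid with $K$ such tiles. Give the three regions of tile $j$ the values $3j+1,\ 3j+2,\ 3j+3$ in a uniformly random order, independently for different tiles and independently of the noise. Call the resulting image $\bar x$. Its jumps occupy a fraction $O(1/\mu)$ of the pixel pairs.

A tile is *spoiled* if the solution is non-constant on one of its regions.

**Theorem 3.** *There are $\delta,C_1>0$, depending only on $\mu$, with the following property. Let $\lambda,\sigma>0$, and let $B$ be any matrix, chosen independently of the orderings, such that $\lambda W\prec I$ and $\operatorname{null}B$ contains only constant images. Then, for the data $b=t\bar x+\varepsilon$,*

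$$\limsup_{t\to\infty}\ \Pr(\text{at most }\delta K\text{ tiles are spoiled})\le C_1e^{-\delta K}.$$

We use the following consequence of Talagrand's convex distance inequality [17]. Let $X$ consist of independent vector blocks, each ranging in a set of diameter at most $\varrho$. If $\Phi$ is convex and 1-Lipschitz, then

$$\Pr\big(|\Phi(X)-\operatorname{med}\Phi(X)|\ge\tau\big)\le4e^{-\tau^2/(4\varrho^2)}.\tag{11}$$

*Proof.* The signs between different tiles are fixed. We identify the pattern $s$ with the vector in $\mathbb R^{3K}$ of signs within tiles, so that $Ns$ is an affine function of $s$.

For a set $\mathcal I$ of tiles, let $V_{\mathcal I}\supset V$ be the space of images that are constant on every region outside those tiles. Write $P_V$ and $P_{\mathcal I}$ for the orthogonal projections onto $V$ and $V_{\mathcal I}$.

**The high-contrast system.** Fix $s$ and $\varepsilon$. As in Proposition 2(iii), the vectors $h=x^*_t-t\bar x$ and $w\perp\operatorname{null}B$ remain bounded. For large $t$, both $x^*_t$ and $x^*_t-w$ therefore have the signs $s$ on all interface pairs. Then (4) becomes

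$$(\varepsilon-h)/\lambda+Ww\in Ns+\partial\mathcal R_\Lambda(h),\qquad Ww\in Ns+\partial\mathcal R_\Lambda(h-w).\tag{12}$$

This system does not involve $t$. By the reverse Fatou lemma, it suffices to bound the probability that (12) has a solution with $h\in V_{\mathcal I}$ for some $|\mathcal I|\le\delta K$.

For such a solution, let $\mathcal K$ be the set of tiles outside $\mathcal I$ in which $w$ is non-constant on some region. We distinguish two cases, using a constant $\beta\ge\delta$ to be chosen below.

**Case $|\mathcal K|\ge\beta K$.** Fix $\mathcal I$, and condition on $s$ and $P_{\mathcal I}\varepsilon$. Take two solutions of (12) with $h,h'\in V_{\mathcal I}$, for noise vectors with this same projection. Monotonicity gives

$$\|h-h'\|_2^2\le\lambda\langle W(w-w'),h-h'\rangle,\qquad\|B(w-w')\|_2^2\le\langle W(w-w'),h-h'\rangle .$$

The second inequality implies $\|B(w-w')\|_2\le\|B(h-h')\|_2$. The first then yields $\|h-h'\|_2^2\le\lambda\|B(h-h')\|_2^2$. Since $\lambda W\prec I$, we get $h=h'$ and $B(w-w')=0$. The conditioning thus determines $w$ up to a constant, and so determines $\mathcal K$.

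For $j\in\mathcal K$, let $u_j$ equal $-w$ on tile $j$ and zero elsewhere. Since $h$ is constant on the regions of that tile, the second inclusion in (12) gives

$$\langle Ww-Ns,u_j\rangle=\mathcal R_\Lambda(u_j).$$

The first inclusion then gives $\langle\varepsilon-h,u_j\rangle\le0$.

By (12), $\varepsilon-h\in V^\perp$, so we may replace $u_j$ by $u_j'=(I-P_V)u_j$. The vectors $u_j'$ are nonzero, have disjoint supports, are orthogonal to $V_{\mathcal I}$, and are determined by the conditioning. We obtain the conditions

$$\langle\varepsilon,u_j'\rangle\le0,\qquad j\in\mathcal K ,$$

which are conditionally independent and have probability $1/2$ each. For fixed $\mathcal I$, this case has probability at most $2^{-\beta K}$.

**Case $|\mathcal K|<\beta K$.** Put $\mathcal I'=\mathcal I\cup\mathcal K$. Then $|\mathcal I'|\le2\beta K$ and

$$Ww\in Ns+Z\quad\text{for some }w\in V_{\mathcal I'}.\tag{13}$$

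For fixed $\mathcal I'$, this is an event concerning $s$ alone. We bound its probability.

If $w\in V_{\mathcal I'}$ and $P_{\mathcal I'}Ww=0$, then $w^{\mathsf T}Ww=0$, so $Ww=0$. Hence there is a linear map $\mathcal T$, independent of $s$, with $Ww=\mathcal TP_{\mathcal I'}Ww$ on $V_{\mathcal I'}$.

Under (13), write $Ww=Ns+\zeta$ with $\zeta\in Z$. Then $P_{\mathcal I'}Ww=P_VNs+\xi$ for some $\xi\in V_{\mathcal I'}\cap V^\perp$, and

$$Ns-\mathcal TP_VNs=\mathcal T\xi-\zeta .$$

Let $U_j$ be the magnified copy of $U$ in tile $j$. Define the affine map

$$\Theta:\mathbb R^{3K}\to\mathbb R^K,\qquad\Theta_j(s)=\langle Ns-\mathcal TP_VNs,\mathbf 1_{U_j}\rangle .$$

Since $|\langle\zeta,\mathbf 1_{U_j}\rangle|\le2\mu$, event (13) implies

$$\Theta(s)\in\mathcal Y+[-2\mu,2\mu]^K,$$

where $\mathcal Y$ is a fixed subspace of dimension at most $D|\mathcal I'|$.

In each tile the circulation is $c=(2/7,\,5/14,\,5/14)$. Adding $\tau c$ to block $j$ of $s$ leaves $P_VNs$ unchanged. It changes $\Theta_j$ by $-20\mu\tau/7$ and leaves the other coordinates of $\Theta$ unchanged. Therefore $\Theta$ is onto, and the affine space $\mathcal H=\Theta^{-1}(\mathcal Y)$ has codimension at least $K-D|\mathcal I'|$. Correcting each block with $|\tau|\le7/10$ shows that (13) implies

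$$\operatorname{dist}(s,\mathcal H)^2\le(7/10)^2\|c\|_2^2\,K=0.165\,K .$$

The blocks of $s$ are independent and uniform on the six non-constant sign vectors. Their covariance matrix has eigenvalues $1/3,\ 4/3,\ 4/3$. If $\beta\le1/(20D)$, it follows that

$$\mathbb E\operatorname{dist}(s,\mathcal H)^2\ge\frac{K-D|\mathcal I'|}3\ge0.3\,K .$$

By (11), the median of this distance is at least $\sqrt{0.3K}$ minus an absolute constant. Applying (11) again, event (13) has probability at most $C_0e^{-c_0K}$, with absolute constants $C_0,c_0>0$.

**Choice of the constants.** For $\alpha\le1/2$, there are at most $e^{\eta(\alpha)K}$ sets of at most $\alpha K$ tiles, where $\eta$ is the binary entropy in natural units. Choose $0<\beta\le1/(20D)$ with $\eta(2\beta)\le c_0/2$. Then choose $0<\delta\le\beta$ with $\eta(\delta)\le(\beta\log2)/2$.

Summing over $\mathcal I$ in the first case and over $\mathcal I'$ in the second, the total probability is at most

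$$2^{-\beta K/2}+C_0e^{-c_0K/2}.$$

Decreasing $\delta$ if necessary proves the theorem. ∎

Theorem 3 holds however small $\sigma$ is. On the same mosaics, Proposition 1 shows that the separable model spoils no tile at high contrast, with probability tending to one as $\sigma\to0$.

## 7 Conclusion

For injective observations, no parameter matrix gives the CNC-NS total variation model the exact recovery property of the separable minimax-concave model. The certificate of (1) depends linearly on the signs of the jumps, and the three cyclic orderings of adjacent regions average to a circulation that the regions may be unable to carry.

On regular partitions with three mutually adjacent regions and no others, this is the only obstruction, and for anisotropic TV a multiple of $L$ succeeds whenever any matrix does. An exact criterion for partitions with more regions remains open, as does an isotropic counterpart of Theorems 2 and 3. Matrices adapted to the data, and envelopes taken after applying $L$, are not covered by the obstruction.
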